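\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{A short proof of the Hautus criterion for stabilizability\\ with bounded feedback of analytic control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear control system on a Hilbert space, with an analytic semigroup and a control operator whose degree of unboundedness is less than one. Assuming a spectral splitting of the state space, Ma, Tr\'elat, Wang and Yu proved that stabilizability, stabilizability with bounded feedback and a uniform Hautus inequality on a half-plane are equivalent. We give a short proof of their theorem, based on Plancherel's identity and a Gaussian weight in time. The proof shows that the splitting assumption can be removed.
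\end{abstract}

\section{Introduction and main results}

\paragraph{Notations.}
We write $\mathbb{R}^+:=(0,+\infty)$ and $\mathbb{C}^+_a:=\{\lambda\in\mathbb{C}:\operatorname{Re}\lambda>a\}$. The bounded operators from $Y$ to $Z$ form the space $\mathcal{L}(Y;Z)$, and $\mathcal{L}(Y):=\mathcal{L}(Y;Y)$. Domains of operators carry the graph norm. For a function on an interval $J$ with values in a Hilbert space, $\|\cdot\|_J$ is the $L^2$-norm over $J$. The constant $C$ may change from line to line.

\subsection{Reminders and preliminaries}
Given separable complex Hilbert spaces $X$ and $U$, we study the system $y'=Ay+Bu$, denoted by $[A,B]$. The first hypothesis is:
\begin{enumerate}
\item[$(A_1)$] $A$ is the generator of an analytic semigroup $S(\cdot)$ on $X$.
\end{enumerate}
Fix a real number $\rho_0>\sup\operatorname{Re}\sigma(A)$. For $s\geq0$, put $X_s:=D((\rho_0I-A)^s)$ and $X_s^*:=D((\rho_0I-A^*)^s)$. Let $X_{-s}$ be the dual of $X_s^*$ with pivot space $X$, that is, the completion of $X$ for the norm $\|(\rho_0I-A)^{-s}\cdot\|_X$. The second hypothesis is:
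\begin{enumerate}
\item[$(A_2)$] $B\in\mathcal{L}(U;X_{-\gamma})$ for some $\gamma\in[0,1)$.
\end{enumerate}
The pivot space is always $X$, so that $B^*\in\mathcal{L}(X_1^*;U)$.

\begin{remark}\label{rem-facts}
We use three textbook consequences of $(A_1)$; see \cite[Sections II.4 and II.5]{EN} and \cite[Sections 2.5 and 2.6]{Pazy}.
\begin{enumerate}
\item[$(F_1)$] The spaces $X_s$ decrease as $s$ increases, with continuous embeddings. For $s\leq0$, $S(\cdot)$ extends to a $C_0$-semigroup on $X_s$, generated by the continuous extension $A:X_{s+1}\to X_s$. We keep the same letters for these extensions. The operator $R:=(\rho_0I-A)^{-1}$ commutes with $A$ and maps $X_{-1}$ isometrically onto $X$.
\item[$(F_2)$] For $s\in[0,1]$ and $t\in(0,1]$, we have $\|S(t)\|_{\mathcal{L}(X_{-s};X)}\leq Ct^{-s}$.
\item[$(F_3)$] For each $\alpha>0$ there is $r>0$ such that $\|\varphi\|_X\leq\|(\lambda I-A^*)\varphi\|_X$ whenever $\varphi\in X_1^*$, $\lambda\in\mathbb{C}^+_{-\alpha}$ and $|\lambda|>r$.
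\end{enumerate}
\end{remark}

As in \cite{MTWY}, let $\mathcal{X}:=X$ if $\gamma<\frac12$ and $\mathcal{X}:=X_{-1/2}$ if $\gamma\geq\frac12$, and let $\mathcal{A}$ be the generator of $S(\cdot)$ on $\mathcal{X}$. The following notions are those of \cite{LWXY,MTWY}.

\begin{definition}\label{def-stab}
Let $\alpha>0$.
\begin{enumerate}
\item[$(i)$] The pair $[\mathcal{A},B]$ is \emph{$\alpha$-stabilizable in $\mathcal{X}$} if one can find a $C_0$-semigroup $\mathcal{T}(\cdot)$ on $\mathcal{X}$, with generator $M$, and $K\in\mathcal{L}(D(M);U)$ such that
\begin{enumerate}
\item[$(a)$] $\|\mathcal{T}(t)\|_{\mathcal{L}(\mathcal{X})}\leq Ce^{-\alpha t}$ for $t\geq0$;
\item[$(b)$] $Mx=Ax+BKx$ for $x\in D(M)$;\footnote{In \cite{MTWY} this is written with the extension of $\mathcal{A}$ to an operator from $\mathcal{X}$ to its extrapolation space. That space is the completion of $\mathcal{X}$ for $\|R\cdot\|_{\mathcal{X}}$ (see \cite[Section 2.10]{TW}), hence $X_{-1}$ or $X_{-3/2}$, and the extension is the one in $(F_1)$.}
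\item[$(c)$] $\|K\mathcal{T}(\cdot)x\|_{\mathbb{R}^+}\leq C\|x\|_{\mathcal{X}}$ for $x\in D(M)$.
\end{enumerate}
\item[$(ii)$] Let $Y=X$ (resp.\ $Y=\mathcal{X}$). The pair $[A,B]$ (resp.\ $[\mathcal{A},B]$) is \emph{$\alpha$-stabilizable in $Y$ with bounded feedback law} if there are $K\in\mathcal{L}(Y;U)$ and $C>0$ such that, for every $y_0\in Y$, the solution $y\in C([0,+\infty);Y)$ of
\begin{equation}\label{closed}
y(t)=S(t)y_0+\int_0^tS(s)BKy(t-s)\,ds
\end{equation}
satisfies $\|y(t)\|_Y\leq Ce^{-\alpha t}\|y_0\|_Y$ for $t\geq0$. (The solution exists and is unique by $(F_2)$ and the contraction principle.)
\end{enumerate}
In both cases, \emph{stabilizable} means $\alpha$-stabilizable for some $\alpha>0$, and \emph{rapidly stabilizable} means $\alpha$-stabilizable for all $\alpha>0$.
\end{definition}

\subsection{Problems and motivation}
The main theorem of Ma, Tr\'elat, Wang and Yu \cite{MTWY} characterizes these notions by one resolvent inequality. Besides $(A_1)$ and $(A_2)$, it assumes an ``almost exponential decay condition'':
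\begin{enumerate}
\item[$(A_3)$] For every $\alpha>0$, $X$ is the direct sum of closed $S(\cdot)$-invariant subspaces $Q_1$ and $Q_2$, where $A|_{Q_1}$ is bounded with spectrum in $\mathbb{C}^+_{-\alpha}$ and $S(\cdot)|_{Q_2}$ is exponentially stable.
\end{enumerate}
Their proof is built on this splitting. It carries the splitting over to adjoints and to a second pivot space, and it invokes the frequency-domain theorem of Kunisch, Wang and Yu \cite{KWY}. The bounded part is shown to be exactly controllable by the Hautus criterion for bounded operators \cite{Takahashi}, and is stabilized with the Gramian of \cite{MWY}. Finally, the effect of this feedback on the other part is estimated. This suggests two questions.
\begin{enumerate}
\item[$(P1)$] Can a bounded feedback be obtained directly from the resolvent inequality?
\item[$(P2)$] Is $(A_3)$ needed?
\end{enumerate}

\subsection{Main result and novelties}
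We answer yes to $(P1)$ and no to $(P2)$. The equivalence below is the main theorem of \cite{MTWY} with $(A_3)$ deleted.

\begin{theorem}\label{main}
Assume $(A_1)$ and $(A_2)$. Then these four properties are equivalent:
\begin{enumerate}
\item[$(i)$] $[\mathcal{A},B]$ is stabilizable in $\mathcal{X}$;
\item[$(ii)$] $[\mathcal{A},B]$ is stabilizable in $\mathcal{X}$ with bounded feedback law;
\item[$(iii)$] $[A,B]$ is stabilizable in $X$ with bounded feedback law;
\item[$(iv)$] for some $\alpha>0$ and $C(\alpha)>0$,
\begin{equation}\label{hautus}
\|\varphi\|_X^2\leq C(\alpha)\big(\|(\lambda I-A^*)\varphi\|_X^2+\|B^*\varphi\|_U^2\big)
\quad\text{for all }\lambda\in\mathbb{C}^+_{-\alpha},\ \varphi\in X_1^*.
\end{equation}
\end{enumerate}
Moreover, if \eqref{hautus} holds, then a single $K\in\mathcal{L}(X_{-1};U)$ gives the decay rate $\alpha$ in $(i)$, $(ii)$ and $(iii)$.
\end{theorem}

\begin{corollary}\label{rapid}
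Assume $(A_1)$ and $(A_2)$. Each of $(i)$, $(ii)$ and $(iii)$, with ``rapidly stabilizable'' in place of ``stabilizable'', holds if and only if for every $\alpha>0$ there is $C(\alpha)>0$ such that \eqref{hautus} holds.
\end{corollary}

In \cite{MTWY}, this corollary is obtained when the semigroup is compact or the generator is normal.

\medskip
\noindent\textbf{Novelties.} The proof differs from that of \cite{MTWY} in three ways.

\medskip
$(i)$ The state space is never decomposed. The Hautus inequality is turned into a Carleman estimate in time, whose Gaussian weight beats the exponential growth of the semigroup. The feedback then comes from duality. For bounded $B$, this works for every $C_0$-semigroup on $X$ (Theorem \ref{bounded}).

\medskip
$(ii)$ The feedback is constructed once, in $X_{-1}$, where $B$ is bounded. Smoothing transfers the decay to $X$ and $\mathcal{X}$ together. There is no change of pivot space, no use of admissibility and no distinction between $\gamma<\frac12$ and $\gamma\geq\frac12$.

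\medskip
$(iii)$ No result of control theory is used. Besides Remark \ref{rem-facts}, Plancherel's identity and bounded perturbation of generators, we need only Datko's theorem \cite[Chapter 4, Theorem 4.1]{Pazy}: a $C_0$-semigroup is exponentially stable if all its orbits are square integrable on $\mathbb{R}^+$.

\subsection{Comments on related works}
We first discuss the criterion. For parabolic systems with finitely many unstable modes, it reduces to the eigenvector test of Fattorini \cite{Fattorini}; see \cite{BT,Raymond}. For admissible $B$, the necessity of a Hautus inequality is known for general semigroups \cite{WR,KWY}. Our proof of necessity is the usual Laplace transform argument, also used in \cite{MTWY}. Sufficiency is proved in \cite{KWY} under structural assumptions on $A$, such as $(A_3)$. We know of no earlier proof of Theorem \ref{bounded} in full generality. Its case $B=0$ is a form of the Gearhart--Pr\"uss theorem \cite{Pruss}. It does not conflict with the counterexample to the Russell--Weiss conjecture in \cite{JZ}, which concerns exact observability of an exponentially stable system.

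\medskip
We next discuss the method. Passing from a resolvent estimate to observability by a time cutoff and Plancherel's identity is a device of Burq and Zworski \cite{BZ} and Miller \cite{Miller}. The argument closest to Lemma \ref{carleman} is that of Haak and Schwenninger \cite{HS}. They integrate the Russell--Weiss inequality over both the real and the imaginary part of $\lambda$ and absorb an error term, which gives exact observability for bounded analytic semigroups with lower square function estimates. We use the same kind of averaging, in the form of the classical freezing of coefficients.

\medskip
Constructing a control from a Carleman estimate by duality follows Fursikov and Imanuvilov \cite{FI}. The feedback obtained here is the linear-quadratic regulator \cite{Datko}, whose boundedness for analytic systems is established by Riccati theory in \cite[Chapter 2]{LT}. Regularizing $B$ by a resolvent is also a familiar device; see, for instance, \cite{LRS}.

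\subsection{Structure of the paper}
Section \ref{sec-prelim} contains the estimates for the adjoint equation, and Section \ref{sec-bounded} constructs the feedback when $B$ is bounded. Theorem \ref{main} and Corollary \ref{rapid} are proved in Section \ref{sec-proof}. Section \ref{sec-example} gives a system for which $(A_3)$ fails.

\section{Preliminary results}\label{sec-prelim}
In Sections \ref{sec-prelim} and \ref{sec-bounded}, we replace $(A_1)$ and $(A_2)$ by the following hypotheses, where $X_1^*=D(A^*)$.
\begin{enumerate}
\item[$(H_1)$] $A$ generates a $C_0$-semigroup $S(\cdot)$ on $X$, and $B\in\mathcal{L}(U;X)$.
\item[$(H_2)$] There is $c>0$ such that $\|\varphi\|_X^2\leq c^2(\|(\lambda I-A^*)\varphi\|_X^2+\|B^*\varphi\|_U^2)$ whenever $\operatorname{Re}\lambda\geq0$ and $\varphi\in X_1^*$.
\end{enumerate}
Let $\mathcal{D}$ be the space of compactly supported $C^1$ functions from $\mathbb{R}$ to $X_1^*$. For $v\in\mathcal{D}$, define the $X\times U$-valued function
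\[
Lv:=(v'+A^*v,\;B^*v).
\]
Differentiating $s\mapsto S^*(s-t)v(s)$ gives Duhamel's formula
\begin{equation}\label{duhamel}
v(t)=S^*(\tau-t)v(\tau)-\int_t^\tau S^*(s-t)(v'+A^*v)(s)\,ds,\qquad t\leq\tau.
\end{equation}
We also fix $\zeta\in C^1(\mathbb{R};[0,1])$ with $\zeta=0$ on $(-\infty,0]$, $\zeta=1$ on $[1,+\infty)$ and $|\zeta'|\leq2$.

\subsection{A Carleman estimate in time}

\begin{lemma}\label{carleman}
Assume $(H_1)$ and $(H_2)$. There is $\varepsilon>0$ with the following property. If $\theta\in C^1(\mathbb{R};\mathbb{R})$ and $\theta'$ is nonnegative and $\varepsilon$-Lipschitz, then
\[
\|e^\theta v\|_{\mathbb{R}}\leq2c\,\|e^\theta Lv\|_{\mathbb{R}}\quad\text{for all }v\in\mathcal{D}.
\]
\end{lemma}

\begin{proof}
Let $z\in\mathcal{D}$ and $\sigma\geq0$. Apply $(H_2)$ with $\lambda=\sigma-\mathrm{i}\nu$ to the Fourier transform $\widehat z(\nu)\in X_1^*$, and integrate over $\nu\in\mathbb{R}$. Plancherel's identity gives
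\begin{equation}\label{frozen}
\|z\|_{\mathbb{R}}\leq c\,\|Lz-(\sigma z,0)\|_{\mathbb{R}}.
\end{equation}
By dilating a bump function, choose $\chi\in C_c^1(\mathbb{R};\mathbb{R})$ with $\|\chi\|_{\mathbb{R}}=1$ and $\|\chi'\|_{\mathbb{R}}\leq\frac1{4c}$. Then choose $\varepsilon>0$ with $\varepsilon\|t\chi(t)\|_{\mathbb{R}}\leq\frac1{4c}$.

For each $s\in\mathbb{R}$, use \eqref{frozen} with $\sigma=\theta'(s)$ and $z(t)=\chi(t-s)e^{\theta(t)}v(t)$. We have
\[
Lz(t)-(\sigma z(t),0)=\chi(t-s)e^{\theta(t)}Lv(t)+\big(k(t,s)e^{\theta(t)}v(t),0\big),
\]
where
\[
k(t,s):=\chi'(t-s)+(\theta'(t)-\theta'(s))\chi(t-s)
\]
satisfies $\|k(t,\cdot)\|_{\mathbb{R}}\leq\frac1{2c}$ for every $t$. Now take $L^2$-norms in $s$ on both sides of \eqref{frozen}. The triangle inequality and Fubini's theorem yield
\[
\|e^\theta v\|_{\mathbb{R}}\leq c\,\|e^\theta Lv\|_{\mathbb{R}}+\tfrac12\|e^\theta v\|_{\mathbb{R}}.\qedhere
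\]
\end{proof}

\begin{lemma}\label{trace}
Assume $(H_1)$ and $(H_2)$. There is $C>0$ such that $\|v(0)\|_X\leq C\|Lv\|_{\mathbb{R}^+}$ for all $v\in\mathcal{D}$.
\end{lemma}

\begin{proof}
Put $m:=\max_{0\leq t\leq1}\|v(t)\|_X$ and let $T\geq1$. Lemma \ref{carleman} applies to
\[
\theta(t):=-\tfrac{\varepsilon}{2}\big(\max\{T-t,0\}\big)^2.
\]
The weight $e^\theta$ is nondecreasing and equals $1$ on $[T,+\infty)$. Since $L(\zeta v)=\zeta Lv+(\zeta'v,0)$, the lemma gives
\[
\|v\|_{(T,T+1)}\leq\|e^\theta\zeta v\|_{\mathbb{R}}\leq2c\,\|Lv\|_{\mathbb{R}^+}+4c\,e^{-\varepsilon(T-1)^2/2}\,m.
\]
Pick $\tau\in[T,T+1]$ with $\|v(\tau)\|_X\leq\|v\|_{(T,T+1)}$, and $N,\omega>0$ with $\|S(t)\|_{\mathcal{L}(X)}\leq Ne^{\omega t}$. Then \eqref{duhamel}, for $t\in[0,1]$, yields
\[
m\leq Ne^{\omega(T+1)}\Big(\big(2c+\sqrt{T+1}\big)\|Lv\|_{\mathbb{R}^+}+4c\,e^{-\varepsilon(T-1)^2/2}\,m\Big).
\]
For $T$ large enough, independently of $v$, the coefficient of $m$ on the right is at most $\frac12$. Absorbing this term finishes the proof.
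\end{proof}

\subsection{Weak form of the control system}
We call $w=(y,u)\in L^2(\mathbb{R}^+;X\times U)$ a \emph{trajectory from $x\in X$} if
\begin{equation}\label{mild}
y(t)=S(t)x+\int_0^tS(t-s)Bu(s)\,ds\quad\text{for a.e. }t>0.
\end{equation}
We then identify $y$ with the continuous function on the right. The next lemma is the standard equivalence of mild and weak solutions.

\begin{lemma}\label{weak}
Assume $(H_1)$. A pair $w=(y,u)\in L^2(\mathbb{R}^+;X\times U)$ is a trajectory from $x$ if and only if
\begin{equation}\label{weakform}
\int_0^{\infty}\langle w,Lv\rangle_{X\times U}\,dt=-\langle x,v(0)\rangle_X\quad\text{for all }v\in\mathcal{D}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\widetilde y$ be the right side of \eqref{mild}. By Fubini's theorem and \eqref{duhamel}, with $\tau$ beyond the support of $v$,
\[
\int_0^\infty\langle\widetilde y,v'+A^*v\rangle_X\,dt=-\langle x,v(0)\rangle_X-\int_0^\infty\langle u,B^*v\rangle_U\,dt.
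\]
So \eqref{weakform} means that $\int_0^\infty\langle y-\widetilde y,v'+A^*v\rangle_X\,dt=0$ for all $v\in\mathcal{D}$. Every $f\in\mathcal{D}$ equals $v'+A^*v$ on $\mathbb{R}^+$ for some $v\in\mathcal{D}$, namely $v(t)=-\zeta(t+1)\int_0^\infty S^*(s)f(t+s)\,ds$. As $X_1^*$ is dense in $X$, \eqref{weakform} is therefore equivalent to $y=\widetilde y$ a.e.
\end{proof}

\section{Stabilizability with bounded control operators}\label{sec-bounded}

\begin{theorem}\label{bounded}
Assume $(H_1)$ and $(H_2)$. Then there is $K\in\mathcal{L}(X;U)$ such that $A+BK$ generates an exponentially stable semigroup on $X$.
\end{theorem}

\begin{proof}
Let $E$ be the closure of $\{(Lv)|_{\mathbb{R}^+}:v\in\mathcal{D}\}$ in $L^2(\mathbb{R}^+;X\times U)$. By Lemma \ref{trace}, the formula $\Gamma(Lv):=v(0)$ defines an operator $\Gamma\in\mathcal{L}(E;X)$. We show that
\[
K:=-B^*\Gamma\Gamma^*
\]
has the required property.

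For $t\geq0$, write $w^t:=w(t+\cdot)$. Since $L$ commutes with translations, $w\in E$ implies $w^t\in E$. Moreover, every $w=(y,u)\in E$ satisfies
\begin{equation}\label{second}
u(t)=B^*\Gamma w^t\quad\text{for a.e. }t>0.
\end{equation}
Indeed, both sides equal $B^*v(t)$ when $w=Lv$. Along a convergent sequence in $E$, the left side converges in $L^2$ and the right side converges uniformly in $t$.

Next, \eqref{weakform} says that $w+\Gamma^*x$ is orthogonal to $E$. By Lemma \ref{weak},
\begin{equation}\label{unique}
-\Gamma^*x\ \text{ is the unique trajectory from $x$ that belongs to $E$.}
\end{equation}
Fix $x\in X$ and let $w=(y,u):=-\Gamma^*x$. For each $t\geq0$, $w^t$ is a trajectory from $y(t)$ and belongs to $E$. Hence $w^t=-\Gamma^*y(t)$ by \eqref{unique}, and \eqref{second} becomes $u(t)=Ky(t)$ a.e. By \eqref{mild}, $y$ is the orbit of $x$ under the semigroup generated by $A+BK$. Since $y\in L^2(\mathbb{R}^+;X)$ and $x$ is arbitrary, Datko's theorem applies.
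\end{proof}

\section{Proofs of Theorem \ref{main} and Corollary \ref{rapid}}\label{sec-proof}

\begin{proof}[Proof of Theorem \ref{main}]
We proceed in three steps. The constants $C$ do not depend on $\lambda$, $\varphi$ or $t$.

\medskip
\emph{Step 1. If \eqref{hautus} holds, then there is $K\in\mathcal{L}(X_{-1};U)$ such that $A+BK$, with domain $X$, generates a $C_0$-semigroup $\mathcal{T}(\cdot)$ on $X_{-1}$ with $\|\mathcal{T}(t)\|_{\mathcal{L}(X_{-1})}\leq Ce^{-\alpha t}$.}

Put $B_0:=RB\in\mathcal{L}(U;X)$. Then $B_0^*=B^*R^*$, where $R^*=(\rho_0I-A^*)^{-1}$. Let $\lambda\in\mathbb{C}^+_{-\alpha}$, $\varphi\in X_1^*$ and $g:=(\lambda I-A^*)\varphi$. We have
\[
(\lambda I-A^*)R^*\varphi=R^*g\quad\text{and}\quad\varphi=(\rho_0-\lambda)R^*\varphi+R^*g.
\]
Applying \eqref{hautus} to $R^*\varphi$ therefore gives
\[
\|\varphi\|_X\leq C(1+|\lambda|)\big(\|(\lambda I-A^*)\varphi\|_X+\|B_0^*\varphi\|_U\big).
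\]
By $(F_3)$, the factor $1+|\lambda|$ can be dropped after enlarging $C$. By continuity, the inequality extends to $\operatorname{Re}\lambda=-\alpha$. Thus $[A+\alpha I,B_0]$ satisfies $(H_1)$ and $(H_2)$. Theorem \ref{bounded} provides $K_0\in\mathcal{L}(X;U)$ such that the semigroup generated by $A+B_0K_0$ on $X$ has norm at most $Ce^{-\alpha t}$. Set $K:=K_0R$. Then $A+BK=R^{-1}(A+B_0K_0)R$, and the claim follows from $(F_1)$.

\medskip
\emph{Step 2. This $K$ gives $(i)$, $(ii)$ and $(iii)$, with decay rate $\alpha$.}

Since $BK\in\mathcal{L}(X_{-1})$, the function $\mathcal{T}(\cdot)y_0$ solves \eqref{closed} for every $y_0\in X_{-1}$. By $(A_2)$ and $(F_2)$,
\begin{equation}\label{smoothing}
\|\mathcal{T}(t)-S(t)\|_{\mathcal{L}(X_{-1};X)}\leq C\int_0^ts^{-\gamma}\,ds\leq Ct^{1-\gamma},\qquad0<t\leq1.
\end{equation}
Let $Y$ be $X$ or $\mathcal{X}$. As $X\subset Y\subset X_{-1}$, \eqref{smoothing} shows that $\mathcal{T}(\cdot)$, like $S(\cdot)$, restricts to a $C_0$-semigroup on $Y$. Together with $(F_2)$, it also shows that $\mathcal{T}(1)\in\mathcal{L}(X_{-1};X)$. Hence
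\[
\|\mathcal{T}(t)\|_{\mathcal{L}(Y)}\leq C\,\|\mathcal{T}(1)\|_{\mathcal{L}(X_{-1};X)}\|\mathcal{T}(t-1)\|_{\mathcal{L}(X_{-1})}\leq Ce^{-\alpha t},\qquad t\geq1.
\]
Since $K\in\mathcal{L}(Y;U)$, this proves $(ii)$ and $(iii)$, as well as $(a)$ and $(c)$ in Definition \ref{def-stab}. Convergence in $\mathcal{X}$ implies convergence in $X_{-1}$, so the generator of $\mathcal{T}(\cdot)|_{\mathcal{X}}$ is a restriction of $A+BK$. This is $(b)$, and $(i)$ follows.

\medskip
\emph{Step 3. If $(i)$, $(ii)$ or $(iii)$ holds with decay rate $\beta$, then \eqref{hautus} holds for every $\alpha\in(0,\beta)$.}

Let $K$ be the given feedback, and let $Y\in\{X,\mathcal{X}\}$ be the corresponding state space. Take $\lambda\in\mathbb{C}^+_{-\alpha}$ and $\varphi\in X_1^*$. Let $y:=\mathcal{T}(\cdot)\varphi$ in case $(i)$; otherwise, let $y$ solve \eqref{closed} with $y_0=\varphi$. Then $\xi:=\int_0^\infty e^{-\lambda t}y(t)\,dt$ satisfies $\|\xi\|_Y\leq C\|\varphi\|_X$, and
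\begin{equation}\label{laplace}
(\lambda I-A)\xi-BK\xi=\varphi,\qquad\|K\xi\|_U\leq C(1+|\lambda|)\|\varphi\|_X.
\end{equation}
In case $(i)$, this follows from $(b)$ and $K\in\mathcal{L}(D(M);U)$, because $\xi\in D(M)$ and $M\xi=\lambda\xi-\varphi$. In the other cases, $K$ is bounded on $Y$, and we take the Laplace transform of $y'=Ay+BKy$, which holds classically in $X_{-2}$.

By \eqref{laplace}, $(\rho_0I-A)\xi=\varphi+BK\xi+(\rho_0-\lambda)\xi$ belongs to $X_{-1}$. So $(F_1)$ gives $\xi\in X$ and $\|\xi\|_X\leq C(1+|\lambda|)\|\varphi\|_X$. Pairing the identity in \eqref{laplace} with $\varphi$, we obtain
\begin{align*}
\|\varphi\|_X^2&=\langle\xi,(\bar\lambda I-A^*)\varphi\rangle_X-\langle K\xi,B^*\varphi\rangle_U\\
&\leq C(1+|\lambda|)\|\varphi\|_X\big(\|(\bar\lambda I-A^*)\varphi\|_X+\|B^*\varphi\|_U\big).
\end{align*}
Replacing $\lambda$ by $\bar\lambda$ and dropping the factor $1+|\lambda|$ by $(F_3)$ gives \eqref{hautus}.
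\end{proof}

\begin{proof}[Proof of Corollary \ref{rapid}]
By Steps 1 and 2, \eqref{hautus} gives the decay rate $\alpha$ in all three senses. By Step 3, the decay rate $2\alpha$ in any of them gives \eqref{hautus}.
\end{proof}

\section{An example}\label{sec-example}
The following system shows that $(A_3)$ is not implied by $(A_1)$, $(A_2)$ and \eqref{hautus}. Let $X=U=\ell^2(\mathbb{N})$, with $\mathbb{N}=\{0,1,\dots\}$. Let $A$ be the right shift, and let $B$ be the orthogonal projection onto the even coordinates. Both operators are bounded, so $(A_1)$ and $(A_2)$ hold. The identity $\varphi_{2n+1}=\lambda\varphi_{2n}-((\lambda I-A^*)\varphi)_{2n}$ gives
\[
\|\varphi\|_X\leq\|(\lambda I-A^*)\varphi\|_X+(1+|\lambda|)\|B^*\varphi\|_U.
\]
By $(F_3)$, \eqref{hautus} holds for every $\alpha>0$.

Suppose that $X=Q_1\oplus Q_2$ as in $(A_3)$, with $\alpha=1$. Exponential stability makes $A|_{Q_2}$ invertible, so $Q_2\subset\bigcap_nA^nX=\{0\}$. Then $Q_1=X$. This is impossible, since $\sigma(A)$ is the closed unit disc, which is not contained in $\mathbb{C}^+_{-1}$.

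\end{document}
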